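# A Sequential Transform Likelihood Ratio Method for Rare Event Simulation in Monotone Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kroese and Rubinstein proved that their transform likelihood ratio (TLR) estimator has polynomial complexity for the sum of two heavy-tailed Weibull variables. Its work is of order $\ln^2(1/\ell)$, where $\ell$ is the tail probability. We show that a sequential version keeps the exponent 2, up to logarithmic factors, for the upper tail of the longest path in *every* acyclic network with independent arc lengths of *arbitrary* distributions. The estimator is unbiased, and its expected work is also polynomial in the size of the network. Work is counted in real operations and evaluations of quantile functions. Cycles are allowed if their arcs have non-positive length, which covers the lower tail of the shortest path in any graph with independent non-negative lengths. For acyclic networks with Weibull lengths of shape at most $a<1$, we obtain work that is bounded in the level and polynomial in the size, with a degree depending on $a$. Under the min-plus convolution conjecture, the exponent 2 cannot be lowered for general distributions, even with three summands.

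**Keywords.** Heavy Tail Distributions, Importance Sampling, Likelihood Ratio, Polynomial Complexity, Rare Events, Splitting, Stochastic Networks

## 1 Introduction

A late project, a long delay in a line of queues and a connection across a network of unreliable links are all events caused by some path in a graph. There may be exponentially many paths, and they share their random inputs. Exact computation is #P-hard already for project networks with two-point durations [11], and crude Monte Carlo fails when the event is rare. The two standard remedies are *splitting* [16] and *importance sampling* (IS).

Kroese and Rubinstein [18] made IS available for arbitrary tails through the *transform likelihood ratio* (TLR) method. Each input is written as a function of an exponential variable, and that variable is twisted. This version of the method amounts to the hazard rate twisting of Juneja and Shahabuddin [15]. For two independent variables with tail $\mathrm e^{-x^a}$, $a<1$, the appendix of [18] proves that the estimator of $\mathbb P(X_1+X_2\ge\gamma)$ has squared coefficient of variation $O(\gamma^{2a})$. It conjectures the order $\gamma^{ma}$ for $m$ summands; see also [5].

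Much more is now known about sums. Under various tail assumptions there are asymptotically optimal estimators [6] and estimators with bounded or vanishing relative error [4, 13], also for a growing number of regularly varying summands [21]. Project networks are treated in [13, 14], and more general performance functions in [8]. In those results the model is fixed while the level grows, and the tails must be regular.

Bounds that are polynomial in the size of the model come from approximate counting. Li and Shi [19], building on [22], gave a scheme for sums of independent integer-valued variables. Ando [2] treated longest paths in graphs of bounded treewidth. Following the work of Arenas et al. [3] on automata, Feng and Guo [10] and Amarilli et al. [1] obtained schemes for two-terminal reliability in acyclic graphs. Integer lengths can be added to the state of an automaton, but the cost then grows with their magnitude. We also recall a 2026 announcement by Feng, Fu and Guo of a scheme for two-terminal reliability in general graphs. We have not consulted it, and claim no priority for that special case or for any idea it may share with this paper.

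Our aim is a bound that holds for all acyclic networks, all independent length distributions and all levels at once. To our knowledge, no estimator with work polynomial in the size and in $\ln(1/\ell)$ was known in this generality. The bound also covers networks in which no arc of a cycle can increase the value of a path.

Several ingredients are borrowed. Charging each outcome to a single witness is due to Karp and Luby [17]. Keeping a pool of samples at each vertex comes from [3, 10]. Controlling the variance through a product of a prefix and a suffix probability follows Meel and de Colnet [20]. Working on a logarithmic scale of probabilities follows [19, 22]. We combine these with the TLR twist, a label-setting search, Harris's inequality and a resampling rule that needs no prior knowledge of the tails.

We measure the accuracy of an unbiased estimator $\widehat\ell$ by its *relative error* $\kappa$, where
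$$\kappa^2=\operatorname{Var}(\widehat\ell)/\ell^2$$
is the squared coefficient of variation (SCV). *Work* counts arithmetic operations and comparisons on real numbers, evaluations of $\exp$ and $\ln$, uniform random numbers, and evaluations of the functions that define the model. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Section 2 describes the model. Section 3 presents the method and the main theorem. Section 4 removes the dependence on the level for heavy-tailed Weibull networks, and Section 5 gives the conditional lower bound. The main theorem is proved in the Appendix. We report no numerical experiments.

## 2 Monotone Networks and their TLR Representation

Consider a directed graph without loops, with $n\ge2$ vertices and $m$ arcs, in which every vertex can be reached from a source $A$. Let $h\le n-1\le m$ be a known upper bound on the number of arcs in a path from $A$. Paths do not repeat vertices, whereas walks may.

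Let $Z_1,\dots,Z_m$ be independent $\mathsf{Exp}(1)$ variables. Arc $j$ carries a Borel function
$$\phi_j:[-\infty,\infty)\times(0,\infty)\to[-\infty,\infty).$$
A walk from $A$ starts with value $0$, and crossing arc $j$ changes the value $y$ to $\phi_j(y,Z_j)$. We call the model a *monotone network* if the following conditions hold.

**(M)** Each $\phi_j$ is non-decreasing in both arguments, and $\phi_j(-\infty,z)=-\infty$.

**(C)** If arc $j$ lies on a directed cycle, then $\phi_j(y,z)\le y$ for all $y,z$.

Let $S_v$ be the largest value of a path from $A$ to $v$. By (M) and (C), deleting a cycle from a walk does not decrease its value. Hence $S_v$ is also the largest value of a walk. We wish to estimate
$$\ell=\ell_B(\gamma)=\mathbb P(S_B\ge\gamma)$$
for a vertex $B$ and a real level $\gamma$.

The main case is that of independent arc lengths $X_j$ with distribution functions $F_j$. The TLR change of variables then reads
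$$X_j=H_j(Z_j),\qquad H_j(z)=F_j^{-1}(1-\mathrm e^{-z}),\qquad \phi_j(y,z)=y+H_j(z).$$

### 2.1 Examples

**Example 2.1 (Sums and activity networks)** In an acyclic graph, (C) is void and $S_B$ is the completion time of a project with arbitrary independent durations. A single path gives $X_1+\dots+X_m$.

Twisting all inputs at once is expensive even for a sum. Take $X_j=Z_j^{1/a}$ with $a<1$, and draw every $Z_j$ from $\mathsf{Exp}(1-\theta)$, $0\le\theta<1$. The region $Z_1\ge\gamma^a$ alone contributes
$$(1-\theta^2)^{-m}\mathrm e^{-(1+\theta)\gamma^a}\ \ge\ \Big(\frac{\mathrm e\gamma^a}{2m}\Big)^m\mathrm e^{-2\gamma^a}$$
to the second moment. Since $\ell\sim m\,\mathrm e^{-\gamma^a}$ for fixed $m$, the SCV grows at least like $\gamma^{ma}$, whatever the choice of $\theta$.

**Example 2.2 (Queues)** Consider $J$ first-come-first-served single-server queues in series, initially empty, with unlimited buffers and independent inter-arrival and service times. Let $t_i$ be the arrival time of customer $i$. The sojourn time of customer $k$ is
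$$\max_{i\le k}\{-(t_k-t_i)+G_i\},$$
where $G_i$ is the largest sum of service times along a monotone lattice path from $(i,1)$ to $(k,J)$. This is a longest path in an acyclic network with $O(kJ)$ arcs. The path runs backwards along the negated inter-arrival times and then enters the lattice.

**Example 2.3 (Shortest paths and reliability)** In any directed graph with independent travel times $T_j\in[0,\infty]$, take $X_j=-T_j$. Then $\ell_B(-t)$ is the probability that $B$ can be reached within time $t$. With $T_j\in\{0,\infty\}$ and $t=0$ it is the two-terminal reliability.

The *upper* tail of the shortest path, studied numerically in [18], is not covered. It contains two-terminal unreliability, which is #BIS-hard to approximate even in acyclic graphs [10].

## 3 The Sequential TLR Method

The method twists one arc at a time along a guessed optimal path. The other arcs keep their original distributions and serve to check the guess.

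### The search

We reveal the inputs by a version of Dijkstra's algorithm [9]. Order the strongly connected components so that no arc points backwards. Give $A$ the label $0$ and all other vertices the label $-\infty$. Repeat the following two steps while some unscanned vertex has a finite label.

- *Select* such a vertex $u$, preferring the earliest component, then the largest label, then the smallest index.
- *Scan* $u$. For each arc $j:u\to v$ in turn, reveal $Z_j$. If $\phi_j(\text{label}(u),Z_j)$ strictly exceeds the label of $v$, make it the new label and make $j$ the *parent arc* of $v$.

**Lemma 3.1** *The selected vertices are those with $S_v>-\infty$. The label of $v$ at its selection is $S_v$.*

**Proof.** A finite label of $v$ is the value of a walk, so it never exceeds $S_v$. Suppose the claim about labels holds for the vertices scanned so far. Let $v$ be unscanned with $S_v>-\infty$, and let $u$ be the first unscanned vertex on an optimal path to $v$. By (M), the label of $u$ is at least the value $y>-\infty$ of this path at $u$. So the search has not ended.

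If $v$ is selected next, then $u$ cannot lie in an earlier component. The path from $u$ to $v$ therefore stays in one component, and (C) gives $S_v\le y\le\text{label}(u)\le\text{label}(v)$. ∎

In particular, the parent arc of a selected vertex never changes. The parent arcs define a unique *critical path* from $A$ to each selected vertex.

A *state at $u$* is the record $\xi$ of the search at the moment when $u$ has been selected but not yet scanned. Its *level* is $S_u$, and its *depth* is the number of arcs in the critical path of $u$. All decisions depend on revealed variables only. Given the state, the unrevealed variables are therefore independent $\mathsf{Exp}(1)$.

A *move from $\xi$ along $j:u\to v$ with input $z$* resumes the search with $Z_j=z$, drawing all other newly revealed variables from $\mathsf{Exp}(1)$. The move *succeeds* if $v$ is subsequently selected with parent arc $j$. It then returns the state at $v$, whose level is $\phi_j(y,z)$ if $\xi$ has level $y$.

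### The algorithm

A *particle* is a pair $(\xi,w)$ of a state and a positive weight. Fix positive integers $L$ and $N$, and put $\theta=1-1/L$. All random draws below are independent.

**Algorithm 3.1 (Sequential TLR)**

1. *Place the initial state, with weight 1, in the pool $\mathcal C_{0,A}$. All other pools are empty. For $k=0,\dots,h-1$, carry out steps 2 and 3 at every vertex $u$.*

2. *(Resampling.) Sort $\mathcal C_{k,u}$ by decreasing level, and let $w_1,w_2,\dots$ be the weights in this order. Put*
$$\tau_i=\frac{\mathrm e^{-L}+w_1+\dots+w_i}{N}.\tag{1}$$
*Make $\lfloor w_i/\tau_i\rfloor$ copies of the $i$th state, and one more with probability equal to the fractional part of $w_i/\tau_i$. Give each copy the weight $\tau_i$. The copies form the pool $\mathcal R_{k,u}$.*

3. *(Twisting.) For each $(\xi,\tau)\in\mathcal R_{k,u}$ and each arc $j:u\to v$, do the following $L$ times. Draw $Z\sim\mathsf{Exp}(1-\theta)$ and move from $\xi$ along $j$ with input $Z$. If the move returns $\xi'$, add $(\xi',\tau\mathrm e^{-\theta Z})$ to $\mathcal C_{k+1,v}$.*

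4. *Let $\widehat\ell_B(\gamma)$ be the total weight of the particles of level at least $\gamma$ in $\mathcal C_{0,B},\dots,\mathcal C_{h,B}$.*

The factor $\mathrm e^{-\theta Z}$ is the TLR likelihood ratio $L\mathrm e^{-\theta Z}$, shared among $L$ draws.

**Theorem 3.1** *Consider any monotone network. Let $p=\lceil\log_2(2nL)\rceil$ and $N\ge48hp$. For every vertex $B$ and every real $\gamma$,*
$$\mathbb E\,\widehat\ell_B(\gamma)=\ell_B(\gamma),\qquad \operatorname{Var}\widehat\ell_B(\gamma)\le\frac{96h}{N}\max\{\ell_B(\gamma),\mathrm e^{-L}\}^2.\tag{2}$$
*The expected work of a run is $O(hm^2NL^2\ln(mNL))$.*

*In particular, let $0<\varepsilon\le1$ and $N=48hp$. If $\ell\ge\mathrm e^{-L}$, the average of $\lceil\varepsilon^{-2}\rceil$ runs has relative error at most $\varepsilon$, and its expected work is*
$$O\big(h^2m^2L^2\ln^2(2mL)\,\varepsilon^{-2}\big).\tag{3}$$

For the sum in Example 2.1 we may take $L=\lceil\gamma^a\rceil$. Up to logarithms, the order $\gamma^{ma}$ is then replaced by $m^4\gamma^{2a}$.

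The theorem rests on two inequalities. Put
$$q_v(y)=\max\{\ell_v(y),\mathrm e^{-L}\}.$$
We use Harris's inequality [12]: two events that are increasing in a family of independent real variables are non-negatively correlated.

**Proposition 3.1** *The following hold in a monotone network.*

*(a) If $j:u\to v$ and $y'=\phi_j(y,z)$ is finite, then $\mathrm e^{-\theta z}q_u(y)\le\mathrm e\,q_v(y')$.*

*(b) Let $\xi$ be a state at $u$ of level $y$. Let $\pi(\xi)$ be the probability that the search, resumed from $\xi$, gives $S_B\ge\gamma$ with $u$ on the critical path of $B$. Then $q_u(y)\pi(\xi)\le q_B(\gamma)$.*

**Proof.** (a) The increasing events $\{S_u\ge y\}$ and $\{Z_j\ge z\}$ together imply $S_v\ge y'$. Hence $\mathrm e^{-z}\ell_u(y)\le\ell_v(y')$, and so $\mathrm e^{-z}q_u(y)\le q_v(y')$. For $z\le L$, use $\mathrm e^{-\theta z}\le\mathrm e^{1-z}$. For $z>L$, use $q_u(y)\le1$ and $\mathrm e^{-\theta z}\le\mathrm e^{1-L}\le\mathrm e\,q_v(y')$.

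(b) Let $E$ be the increasing event that some path from $u$ to $B$, started with value $y$, ends with value at least $\gamma$. If $u$ lies on the critical path of $B$, the part of that path after $u$ uses only arcs unrevealed in $\xi$. These arcs have their original joint distribution, so $\pi(\xi)\le\mathbb P(E)$.

On $E\cap\{S_u\ge y\}$ there is a walk from $A$ to $B$ of value at least $\gamma$. Harris's inequality gives $\ell_u(y)\mathbb P(E)\le\ell_B(\gamma)$. Also $\mathrm e^{-L}\mathbb P(E)\le\mathrm e^{-L}$, and the claim follows. ∎

By (b), a particle of weight $q_u(y)/N$ has expected contribution at most $q_B(\gamma)/N$ to the final estimate. Rule (1) aims at this weight, using the pool's own estimate of its tail. The Appendix shows that the errors in these estimates remain under control.

**Corollary 3.1** *In a monotone network with $\ell>0$, no lower bound on $\ell$ is needed in advance. For $0<\varepsilon\le1$ there is an unbiased estimator with $\mathbb P(|\widehat\ell-\ell|\le\varepsilon\ell)\ge3/4$ whose expected work satisfies (3) with $L=\lceil1+\ln(1/\ell)\rceil$.*

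**Proof.** Compute independent pilot estimates with accuracy parameter $1/8$ and $L=1,2,4,\dots$, until one of them is at least $16\mathrm e^{-L}$. Return a fresh estimate with the last $L$ and accuracy parameter $\varepsilon/3$. It is unbiased for every $L$.

By Markov's inequality, the probability of stopping while $\mathrm e^{-L}>\ell$ is at most $\frac1{16}\sum_{i\ge0}\mathrm e^{-i}<\frac18$. Otherwise, Chebyshev's inequality bounds the failure probability by $1/9$.

Once $32\mathrm e^{-L}\le\ell$, each pilot fails to stop with probability at most $1/16$. A further $i$ doublings multiply the bound (3) by $O(4^i(1+i)^2)$. Summing over $i$ gives the work bound. ∎

**Remark 3.1** Example 2.3 extends to undirected graphs. Replace each edge by two opposite arcs with independent copies of its travel time. Only the arc leaving the endpoint scanned first can change a label, so the law of the distances from $A$ is unchanged.

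## 4 Activity Networks with Heavy-Tailed Weibull Durations

For the distributions considered in [18], the dependence on the level can be removed.

**Theorem 4.1** *Fix $0<a<1$. Consider an acyclic network in which every arc lies on a path from $A$ to $B$. Let the lengths be $X_j=\sigma_jZ_j^{1/a_j}$, with $0<a_j\le a$ and $\sigma_j\ge0$, where not all $\sigma_j$ vanish. For all $\gamma>0$ and $0<\varepsilon\le1$ there is an unbiased estimator of $\ell$ with relative error at most $\varepsilon$ and expected work at most*
$$C_a\,m^{4+2/(1-a)}\,\varepsilon^{-2},$$
*where $C_a$ depends only on $a$.*

**Proof.** Put
$$\Lambda=\min_{j:\,\sigma_j>0}(\gamma/\sigma_j)^{a_j},\qquad z_0=\frac1{1-a}\ln\frac m{1-a},\qquad \Lambda_0=z_0\,m^a(2m)^{a/(1-a)}.$$
One arc of length at least $\gamma$ causes the event, so $\ell\ge\mathrm e^{-\Lambda}$.

If $\Lambda\le\Lambda_0$, apply Theorem 3.1 with $L=\lceil\Lambda\rceil$. The power of $m$ in (3) is at most $4+2a+2a/(1-a)$. This is strictly less than $4+2/(1-a)$, so the logarithms are absorbed.

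Now let $\Lambda>\Lambda_0$. Define $\chi(z)=z/(2m)$ for $z\le z_0$ and $\chi(z)=az$ for $z>z_0$. Then
$$c:=\int_0^\infty\mathrm e^{\chi(z)-z}\,dz\le\frac1{1-1/(2m)}+\frac{\mathrm e^{-(1-a)z_0}}{1-a}\le1+\frac2m.$$
We claim that if $S_B\ge\gamma$ and $Z_j$ is the largest input, then
$$Z_j\ge\Lambda-R_j,\qquad\text{where } R_j=\sum_{i\ne j}\chi(Z_i).\tag{4}$$
This is clear if $Z_j\ge\Lambda$. Otherwise $X_i/\gamma\le(Z_i/\Lambda)^{1/a}$ for all $i$. Since $\sum_iX_i\ge\gamma$, we get $\Lambda^{1/a}\le\sum_iZ_i^{1/a}$. It follows that $Z_j\ge\Lambda m^{-a}\ge z_0(2m)^{a/(1-a)}$. Using $(1+x)^a\le1+ax$, it also follows that
$$\Lambda\le Z_j+\sum_{i\ne j}aZ_i\,(Z_i/Z_j)^{(1-a)/a}.$$
The $i$th term is at most $aZ_i$, and at most $Z_i/(2m)$ when $Z_i\le z_0$. This proves (4).

As in [4], we split the event according to the index of the maximum. Choose $j$ uniformly. Draw the $Z_i$, $i\ne j$, independently from the piecewise exponential density $\mathrm e^{\chi(z)-z}/c$. Put $t=(\Lambda-R_j)^+$, and let $Z_j$ be $t$ plus an independent $\mathsf{Exp}(1)$ variable. By (4),
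$$m\,c^{m-1}\,\mathrm e^{-R_j-t}\,I_{\{S_B\ge\gamma,\ Z_j=\max_iZ_i\}}$$
is unbiased for $\ell$. It is at most $\mathrm e^2m\,\mathrm e^{-\Lambda}\le\mathrm e^2m\ell$, so its SCV is at most $\mathrm e^2m$. One replication takes $O(m)$ work, and $\lceil\mathrm e^2m\varepsilon^{-2}\rceil$ replications suffice. ∎

## 5 Optimality of the Quadratic Exponent

Given integer sequences $b,c,d$ indexed by $0,\dots,K-1$, consider the problem of deciding whether
$$b_i+c_j\le d_{i+j}\qquad\text{whenever } i+j<K.\tag{5}$$
Cygan et al. [7] show that this problem is equivalent to min-plus convolution under subquadratic reductions. The min-plus convolution conjecture states that no algorithm takes time $O(K^{2-\delta})$ with $\delta>0$, up to factors polylogarithmic in the entries.

**Proposition 5.1** *Let $0<\delta<1$. Suppose that an algorithm, given $L\ge\ln(1/\ell)$, estimates the tail probability $\ell$ of any sum of three independent arc lengths within a factor 2, with probability at least $3/4$ and expected work $O(L^{2-\delta})$. Then (5) can be decided, with the same probability, in expected work $O(K^{2-\delta}\ln^3K)$.*

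**Proof.** Let $K\ge2$, and let $W$ bound the absolute values of the entries. Put $G=3W+1$ and $\rho=1/(8K^3)$. For $0\le i,j,k<K$ let
$$\mathbb P(X_1=Gi+b_i)=\rho^{i+1},\quad \mathbb P(X_2=Gj+c_j)=\rho^{j+1},\quad \mathbb P(X_3=-Gk-d_k)=\rho^{K-k}.$$
Place the remaining mass at $-\infty$, and take $\gamma=1$.

The triple $(i,j,k)$ has probability $\rho^{K+2+i+j-k}$. Its sum reaches $1$ exactly when $i+j>k$, or when $i+j=k$ and $b_i+c_j>d_k$. If (5) fails, then $\ell\ge\rho^{K+2}$. If (5) holds, then
$$\rho^{K+3}\le\ell\le K^3\rho^{K+3}=\rho^{K+2}/8.$$
An estimate within a factor 2 separates the two cases, and we may take $L=O(K\ln K)$. After $O(K)$ work to build tables, each quantile costs $O(\ln K)$ by binary search. ∎

Thus the exponent of $L$ in (3) is optimal, provided the conjecture holds for randomized algorithms in our model of computation.

## A Proof of Theorem 3.1

We use an elementary moment bound. Write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

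**Lemma A.1** *Let $U=c+\sum_iU_i$ be a finite sum, where $c\ge0$ and the $U_i\in[0,b]$ are independent. Put $\mu=\mathbb EU$. Then $\operatorname{Var}U\le b\mu$, and $\|U\|_p\le\mu+(p-1)b$ for every integer $p\ge1$.*

**Proof.** The first claim follows from $\mathbb EU_i^2\le b\,\mathbb EU_i$. For $p\ge2$, independence gives
$$\mathbb E[U_iU^{p-1}]\le\mathbb EU_i\;\mathbb E(U-U_i+b)^{p-1}\le\mathbb EU_i\;\mathbb E(U+b)^{p-1}.$$
Hence $\mathbb EU^p\le\mu(\|U\|_{p-1}+b)^{p-1}$, and the second claim follows by induction on $p$. ∎

Since $w_i/\tau_i<N$, a particle has at most $N$ copies. Each copy has at most $mL$ children. Generation $k$ therefore contains at most $(mNL)^k$ particles, all of depth $k$. By (1) and induction their weights are bounded, so all moments below are finite.

Let $Y_k(v,y)$ be the total weight of the particles of level at least $y$ in $\mathcal C_{0,v},\dots,\mathcal C_{k,v}$. Thus $\widehat\ell_v(y)=Y_h(v,y)$. Put
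$$\Delta_k=1+\max_v\,\sup_{y\in\mathbb R}\frac{Y_k(v,y)}{q_v(y)}.$$
This variable is determined before generation $k$ is resampled.

### A martingale

Fix a vertex $B$, a level $\gamma$ and a horizon $r\in\{0,\dots,h\}$. Write $q=q_B(\gamma)$ and $Y_k=Y_k(B,\gamma)$.

For a state $\xi$ at $u$, let $\psi(\xi)$ be the probability that the search, resumed from $\xi$, gives $S_B\ge\gamma$ and a critical path of $B$ that contains $u$ and has at most $r$ arcs. Then $\psi\le\pi$. We set $\psi=0$ for a failed move. The definition gives three facts.

- A state at $B$ of level $y$ and depth at most $r$ has $\psi=I_{\{y\ge\gamma\}}$.
- A state obtained by a move from a state at $B$ has $\psi=0$.
- A state at $u\ne B$ of depth $r$ has $\psi=0$.

If $u\ne B$ lies on the critical path of $B$, that path leaves $u$ along exactly one arc $j:u\to v$, and $j$ is the parent arc of $v$. Conditioning on the state at $v$ gives
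$$\psi(\xi)=\sum_{j\text{ leaving }u}\int_0^\infty\mathbb E\,\psi(\xi_{j,z})\,\mathrm e^{-z}\,dz,\qquad u\ne B,\tag{6}$$
where $\xi_{j,z}$ is the outcome of the move from $\xi$ along $j$ with input $z$.

Define
$$M_k=Y_k+\sum_{u\ne B}\ \sum_{(\xi,w)\in\mathcal C_{k,u}}w\,\psi(\xi),\qquad M_k'=Y_k+\sum_{u\ne B}\ \sum_{(\xi,\tau)\in\mathcal R_{k,u}}\tau\,\psi(\xi).$$
For $k<r$, the first fact gives
$$M_{k+1}=Y_k+\sum_v\ \sum_{(\xi,w)\in\mathcal C_{k+1,v}}w\,\psi(\xi).\tag{7}$$

Resampling preserves the expected weight of each particle. In step 3, the number of draws times the sampling density times the weight factor equals
$$L\cdot(1-\theta)\mathrm e^{-(1-\theta)z}\cdot\mathrm e^{-\theta z}=\mathrm e^{-z}.$$
By (6), the children of a copy $(\xi,\tau)$ at $u\ne B$ therefore contribute $\tau\psi(\xi)$ to (7) in expectation. By the second fact, the children of a copy at $B$ contribute nothing. Hence
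$$M_0,\ M_0',\ M_1,\ M_1',\ \dots,\ M_r\tag{8}$$
is a martingale.

By the third fact, $M_r=Y_r$. The constant $M_0$ is the value of $\psi$ at the initial state. So $M_0\le\ell_B(\gamma)\le q$, and $M_0=\ell_B(\gamma)$ when $r=h$. This proves unbiasedness.

### The size of a single term

By (1), a copy at $u$ of level $y$ in generation $k$ has weight
$$\tau\le\frac{\mathrm e^{-L}+Y_k(u,y)}N\le\frac{\Delta_k\,q_u(y)}N.$$
By Proposition 3.1(a), each of its children at $v$, of level $y'$ say, has weight at most $\mathrm e\,\Delta_kq_v(y')/N$. Put $b_k=\Delta_kq/N$. Proposition 3.1(b) now yields the following for $k<r$.

- Given the history before resampling, $M_k'$ is a non-negative constant plus a sum of independent terms in $[0,b_k]$. There is one term for each random extra copy.
- Given the history before twisting, (7) is a non-negative constant plus a sum of independent terms in $[0,\mathrm e\,b_k]$. There is one term for each move.

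Apply Lemma A.1 conditionally, and then Minkowski's inequality. This gives
$$\|M_k'\|_p\le\|M_k\|_p+p\|b_k\|_p,\qquad \|M_{k+1}\|_p\le\|M_k'\|_p+\mathrm e\,p\|b_k\|_p.\tag{9}$$
The conditional variances of the two steps are at most $b_kM_k$ and $\mathrm e\,b_kM_k'$, respectively.

### Induction on the horizon

We prove the following two statements for $r=0,\dots,h$.

(i) For all $B$ and $\gamma$, every member of (8) has $p$-norm at most $2q_B(\gamma)$.

(ii) $\|\Delta_r\|_p\le12$.

Suppose that (ii) holds for all smaller horizons. By (9), every member of (8) has $p$-norm at most
$$q+(1+\mathrm e)\,p\,r\,\frac{12q}N\le q+\frac{48hp}N\,q\le2q.$$
This proves (i). In particular, $\|Y_r(v,y)\|_p\le2q_v(y)$ for all $v$ and $y$.

For each $v$, the real line is covered by the $L$ intervals
$$J_{v,i}=\{y:\ \mathrm e^{-i}\le q_v(y)\le\mathrm e^{1-i}\},\qquad i=1,\dots,L.$$
The function $Y_r(v,\cdot)$ is non-increasing. Its supremum over a non-empty $J_{v,i}$ is therefore a monotone limit along a deterministic sequence in $J_{v,i}$. By monotone convergence, this supremum has $p$-norm at most $2\mathrm e^{1-i}$. Hence
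$$\Big\|\sup_{y\in J_{v,i}}\frac{Y_r(v,y)}{q_v(y)}\Big\|_p\le2\mathrm e.$$
There are at most $nL\le2^p$ pairs $(v,i)$. Bounding the $p$th power of a maximum by the sum of the $p$th powers, we get
$$\|\Delta_r\|_p\le1+2\mathrm e\,(nL)^{1/p}\le1+4\mathrm e<12.$$
This proves (ii).

### The variance

Take $r=h$, and note that $p\ge2$. Martingale increments are orthogonal, so the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\widehat\ell_B(\gamma)\le\sum_{k=0}^{h-1}\mathbb E\big[b_k(M_k+\mathrm e\,M_k')\big]\le h\cdot\frac{12q}N\cdot(1+\mathrm e)\,2q\le\frac{96h}N\,q^2.$$
This completes the proof of (2).

### The work

Let $T$ be the total weight of $\mathcal C_{k,u}$. Given this pool, the expected size of $\mathcal R_{k,u}$ is
$$N\sum_i\frac{w_i}{\mathrm e^{-L}+w_1+\dots+w_i}\le N\int_0^T\frac{dx}{\mathrm e^{-L}+x}=N\ln(1+\mathrm e^LT).$$
We have $T\le\lim_{y\to-\infty}\widehat\ell_u(y)$, so unbiasedness and monotone convergence give $\mathbb ET\le1$. By Jensen's inequality, $\mathbb E|\mathcal R_{k,u}|\le N(L+1)$. The expected number of moves is therefore at most $hmNL(L+1)$.

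With a priority queue, a move takes $O(m\ln(2m))$ work, including copying the state. A pool has at most $(mNL)^h$ members, so sorting takes $O(h\ln(mNL))$ work per member. Every member except the initial particle comes from a move, and $h\le m$. The expected work is thus $O(hm^2NL^2\ln(mNL))$.

Finally, for $N=48hp$ and $\ell\ge\mathrm e^{-L}$, (2) gives $\kappa^2\le2/p\le1$ for a single run. Averaging $\lceil\varepsilon^{-2}\rceil$ independent runs gives relative error at most $\varepsilon$ and the bound (3). ∎
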